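# Automatic mixing and minimax kernel density estimation for ergodic symmetric Markov random fields on $\mathbb Z^N$, $N\ge3$, with values in a compact Riemannian manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of spatial kernel density estimation usually starts from an assumed rate of mixing. We show that on $\mathbb Z^N$, $N\ge3$, a symmetric Markov structure forces such a rate. Consider a stationary field that is ergodic under even translations, and symmetric and Markov across every coordinate and diagonal hyperplane (or, more generally, reflection positive). The maximal correlation between two cubes of radius $D$ at distance $r$ is then at most $C_N(D/r)^{N-2}$. The constant depends only on $N$, and the exponent is sharp. Along even lags $\mathbf i$, the covariance of any two local observables has the form $(\kappa+o(1))|\mathbf i|^{2-N}$, where $\kappa$ may vanish.

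We apply this to observations in a compact $d$-dimensional manifold that are local, reflection-equivariant functions of such a field, with bounded joint densities at short lags. For $C^s$ densities and $\hat{\mathbf n}$ sites in a rectangle of bounded aspect ratio, the minimax squared risk is of order $\hat{\mathbf n}^{-2s/(2s+d)}+\hat{\mathbf n}^{-(N-2)/N}$, and a kernel estimator attains it.

**Keywords:** Kernel density estimator, Riemannian manifolds, Markov random fields, Reflection positivity, Maximal correlation, Minimax risk.

## 1. Introduction

A spatial data set is usually a single realization of a random field. To estimate its marginal density, one needs to know that distant sites carry nearly independent information. The standard approach is to postulate a decay rate for mixing coefficients. Such a rate is hard to check, either from the data or from a model.

Directions, axes and orientations recorded on a three-dimensional grid are commonly modelled by Markov random fields, observed directly or through noise. For these models the usual postulate can be false. At low temperature, the circle-valued plane rotator on $\mathbb Z^N$, $N\ge3$, has correlations of order $|\mathbf i|^{2-N}$ (Bricmont et al. (1981)), which are not summable.

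Pelletier (2005) studied the kernel estimator on a manifold for independent data. Euclidean random fields were treated by Tran (1990), Carbon et al. (1997) and El Machkouri (2014), under quantitative weak dependence conditions. Nefzi et al. (2025), the starting point of this work, combined the two settings. They recover the variance of independent data when the mixing coefficients decay like $r^{-\theta}$ with $\theta>2N$. Chouaf and Liu (2026) also assume polynomial mixing for regression with manifold-valued fields.

Our tools come from reflection positivity (Osterwalder and Schrader (1973), Biskup (2009)).

- The infrared bound of Fröhlich et al. (1976) concerns the spin variable of a ferromagnetic interaction, and its constant depends on the temperature.
- Sokal (1982) and Aizenman and Duminil-Copin (2021) refined that bound through spectral representations. The latter use diagonal reflections to compare the Ising and $\varphi^4$ two-point functions across scales.
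- Lees and Taggi (2020) obtain monotonicity properties for general reflection positive measures.
- Qiu (2026) uses the same mirrors and transfer operators as we do. He bounds reflection positive kernels and their lattice differences, and proves rotational invariance of two-point functions; see also arXiv:2612.26587. Our Lemmas 4.1 and 4.2 are estimates of this kind.
- Dario and Wu (2020) obtained exact $|\mathbf i|^{2-N}$ asymptotics for the low-temperature Villain model.

A mixing inequality must cover every function of every block of sites, with control of the size of the block. To our knowledge, none has been derived from reflection positivity and ergodicity alone. The closest analogue we know is the cluster theorem of Araki et al. (1962) in relativistic field theory, whose hypotheses are different.

This paper proves such an inequality for $N\ge3$. Up to a constant depending only on $N$, no ergodic reflection positive field has larger correlations between cubes than the Gaussian free field. The state space and the interaction are arbitrary, and critical points are included. Under the further assumptions of Section 2.3, we then find the asymptotic variance of the kernel estimator and the minimax rate, with no mixing hypothesis. The rate for independent data survives exactly when $d(N-2)\ge4s$.

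Section 2 fixes the notation and assumptions. The results are stated in Section 3 and proved in Section 4.

## 2. Technical background

### 2.1 Notations related to the manifold and the lattice

Let $(\mathcal M,g)$ be a compact Riemannian manifold of dimension $d$ without boundary, with distance $d_g$ and volume $\nu_g$. We write $\theta_x(y)$ for the density of $\nu_g$ at $y$ in normal coordinates centred at $x$. For an integer $s\ge1$, put $\|f\|_{C^s}=\max_{k\le s}\sup|\nabla^kf|$.

Let $Y=(Y_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a stationary field with values in a Polish space. For a function $F$ of $Y$ and a reflection $\sigma$ of the lattice, set
$$\tau_{\mathbf i}F=F\big((Y_{\mathbf i+\mathbf k})_{\mathbf k}\big),\qquad \sigma F=F\big((Y_{\sigma\mathbf k})_{\mathbf k}\big).$$
A *mirror* is a hyperplane $\{i_j=c\}$ or $\{i_j\pm i_l=c\}$, with $j\ne l$ and $c\in\mathbb Z$. The reflection in $\{i_j=0\}$ is denoted by $\sigma_j$. The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_N$ is the canonical basis.

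For an integer $D\ge1$, let $\Lambda_D=[-D,D]^N\cap\mathbb Z^N$. Let $L^2_0(\Lambda_D)$ be the space of real, centred, square integrable functions of $(Y_{\mathbf i})_{\mathbf i\in\Lambda_D}$. A function is *local* if it depends on finitely many sites. For $F\in L_0^2(\Lambda_D)$ and an integer $r\ge D$, define
$$[F]_r^2=\max_{j,\pm}\ \mathbb E\big(\sigma_jF\cdot\tau_{\pm2re_j}F\big).$$
Under Assumption H2(1) below, $[\,\cdot\,]_r$ is a seminorm, it is invariant under each $\sigma_l$, and $[F]_r\le\|F\|_2$.

### 2.2 Kernel density estimator

We observe a stationary $\mathcal M$-valued field $(X_{\mathbf i})$, with marginal density $f$, on $\mathcal I_{\mathbf n}=\prod_k\{1,\dots,n_k\}$. Put $\hat{\mathbf n}=n_1\cdots n_N$. The ratios $n_k/n_l$ stay bounded as $\hat{\mathbf n}\to\infty$. The estimator is
$$\hat f_{\mathbf n}(x)=\frac1{\hat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K_{h,x}(X_{\mathbf i}),\qquad K_{h,x}(y)=\frac{1}{h^d\,\theta_x(y)}K\Big(\frac{d_g(x,y)}h\Big),$$
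where $h=h_{\mathbf n}$ is less than half the injectivity radius. For bounded measurable $\phi$,
$$\int K_{h,x}\,\phi\,d\nu_g=\int_{\mathbb R^d}K(|w|)\,\phi(\exp_x(hw))\,dw.\tag{2.1}$$

### 2.3 Assumptions

Throughout, $N\ge3$.

**Assumption H1 (Kernel).** $K$ is Lipschitz on $[0,\infty)$ and vanishes on $[1,\infty)$. Moreover, $\int K(|w|)dw=1$ and $\int w^\alpha K(|w|)dw=0$ for $0<|\alpha|<s$.

**Assumption H2 (Structure of the field).**

1. $Y$ is ergodic under the translations of $(2\mathbb Z)^N$ and is *reflection positive*. This means that the reflection $\sigma$ in any mirror preserves the law of $Y$, and that $\mathbb E(F\,\sigma F)\ge0$ for every real $F\in L^2$ depending only on a closed half-space bounded by that mirror.
2. $X_{\mathbf i}=\tau_{\mathbf i}\Psi$, where $\Psi$ is an $\mathcal M$-valued function of $(Y_{\mathbf k})_{\mathbf k\in\Lambda_D}$. For each $j$ there is an isometry $\iota_j$ of $\mathcal M$ with $\sigma_j\Psi=\iota_j(\Psi)$.

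**Assumption H3 (Bandwidth).** $h\to0$ and $\hat{\mathbf n}h^d\to\infty$.

**Assumption H4 (Regularity).** $\|f\|_{C^s}\le B$.

**Assumption H5 (Short lags).** For $0<|\mathbf i|_\infty\le2D$, the pair $(X_{\mathbf 0},X_{\mathbf i})$ has a density $f_{\mathbf i}$, and $|f_{\mathbf i}(y,y')-f(y)f(y')|\le M$ for all $y,y'$.

**Some comments on these assumptions**

1. Call $Y$ a *symmetric Markov field* if, for each mirror $H$, its law is invariant under the reflection and the two sides are independent given $Y_H$. Such a field is reflection positive, since $\mathbb E(F\,\sigma F)=\mathbb E\big(\mathbb E(F\mid Y_H)^2\big)$. Each mirror separates the nearest-neighbour graph, so the independence required here is an instance of the global Markov property.

2. Take a symmetric nearest-neighbour potential, and its Gibbs distributions on $\Lambda_L$ with free or constant boundary conditions. By the same identity, they are reflection positive in the mirrors through the origin. Hence every stationary weak limit is reflection positive in all mirrors. This covers the Gaussian free field with any constant mean. It also covers any continuous potential on a compact space whose Gibbs measure is unique.

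3. Adjoining an independent i.i.d. field to $Y$ preserves H2(1). For positivity, fix the noise on the mirror and integrate out the remaining noise. Thus H2 includes hidden Markov fields, with $\iota_j$ the identity. It also includes derived directional data, such as the direction of the centred gradient of a scalar field, for which $\iota_j$ is a reflection of the sphere.

4. Ergodicity excludes mixtures of phases and random checkerboard order. It is a qualitative condition, and no rate is assumed. Assumption H5 is H6 of Nefzi et al. (2025), restricted to finitely many lags.

5. The condition $N\ge3$ is needed. For $N\le2$, the correlation between two given sites of the massive free field tends to $1$ as the mass tends to $0$.

## 3. Results

The first two results concern $Y$ alone.

**Theorem 3.1.** *Assume H2(1). There is a constant $C_N$, depending only on $N$, such that for all integers $r\ge D\ge1$ and all $F,G\in L^2_0(\Lambda_D)$,*
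$$[F]_r^2\le C_N(D/r)^{N-2}\,[F]_D^2,\tag{3.1}$$
$$|\mathrm{Cov}(F,\tau_{\mathbf i}G)|\le C_N(D/|\mathbf i|)^{N-2}\,[F]_D[G]_D\qquad\text{if }|\mathbf i|_\infty\ge2D.\tag{3.2}$$
*Moreover, if $W\in L^2$ depends only on a half-space $\{\pm i_j\ge r\}$, then*
$$|\mathrm{Cov}(F,W)|\le C_N(D/r)^{(N-2)/2}\,[F]_D\|W\|_2.\tag{3.3}$$

Since $[F]_D\le\|F\|_2$, (3.2) and (3.3) bound the maximal correlation coefficients, and hence the $\alpha$-mixing coefficients, of the corresponding $\sigma$-fields.

The exponents cannot be improved. For the Gaussian free field, let $F$ be the average over $\Lambda_D$. Then $\mathrm{Var}\,F\asymp D^{2-N}$ and $\mathrm{Cov}(F,\tau_{\mathbf i}F)\asymp|\mathbf i|^{2-N}$. The conditional expectation of $F$ given $\{i_1\ge r\}$ has variance of order $r^{2-N}$.

**Theorem 3.2.** *Assume H2(1). There is a symmetric nonnegative bilinear form $\kappa$ on real local square integrable functions such that*
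$$|\mathbf i|^{N-2}\,\mathrm{Cov}(F,\tau_{\mathbf i}G)\longrightarrow\kappa(F,G)\qquad\text{as }|\mathbf i|\to\infty\text{ in }(2\mathbb Z)^N.$$

We now turn to the estimator. Unless stated otherwise, constants depend only on $\mathcal M,N,D,K,s,B,M$ and the bound on the ratios $n_k/n_l$. Set
$$\mathcal E_{\mathbf n}=\hat{\mathbf n}^{-2}\sum_{\mathbf i\ne\mathbf j\in\mathcal I_{\mathbf n}}|\mathbf i-\mathbf j|^{2-N}\asymp\hat{\mathbf n}^{-(N-2)/N}.$$

**Proposition 3.1.** *Under H1 to H5,*
$$\sup_x|\mathbb E\hat f_{\mathbf n}(x)-f(x)|\le Ch^s,\qquad \sup_x\mathrm{Var}\,\hat f_{\mathbf n}(x)\le C\Big(\frac1{\hat{\mathbf n}h^d}+\mathcal E_{\mathbf n}\Big).\tag{3.4}$$
*If the densities $f_{\pm2De_j}$ are continuous, then for each $x$ there is $\kappa(x)\ge0$ such that*
$$\mathrm{Var}\,\hat f_{\mathbf n}(x)=\frac{f(x)}{\hat{\mathbf n}h^d}\int K^2(|w|)dw+\kappa(x)\,\mathcal E_{\mathbf n}+o\Big(\frac1{\hat{\mathbf n}h^d}+\mathcal E_{\mathbf n}\Big).\tag{3.5}$$

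A second term that does not involve the bandwidth is familiar for long-memory linear processes (Hall and Hart (1990)). Here its order is dictated by the lattice.

**Theorem 3.3 (Optimal rate).** *Fix $M>0$, $B>1/\nu_g(\mathcal M)$, $D\ge1$ and $x\in\mathcal M$. Let $\mathcal P$ be the class of fields satisfying H2, H4 and H5. Then*
$$\inf_{\tilde f}\sup_{\mathcal P}\mathbb E\big(\tilde f(x)-f(x)\big)^2\ \asymp\ \inf_{\tilde f}\sup_{\mathcal P}\mathbb E\!\int(\tilde f-f)^2d\nu_g\ \asymp\ \hat{\mathbf n}^{-\frac{2s}{2s+d}}+\hat{\mathbf n}^{-\frac{N-2}N},$$
*where the infima are over all estimators based on $(X_{\mathbf i})_{\mathbf i\in\mathcal I_{\mathbf n}}$. Under H1, the estimator $\hat f_{\mathbf n}$ with $h=\hat{\mathbf n}^{-1/(2s+d)}$ attains both rates. In particular, the minimax rate is that of independent data if and only if $d(N-2)\ge4s$.*

For twice differentiable densities on a three-dimensional grid, the minimax MISE is therefore of order $\hat{\mathbf n}^{-1/3}$ on every compact manifold of dimension at most $8$. No choice of estimator or bandwidth does better over $\mathcal P$.

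**Corollary 3.1.** *Let $X=Y$ be $\mathcal M$-valued and satisfy H2(1). Suppose that it is a Gibbs field, with reference measure $\nu_g$, for a symmetric nearest-neighbour potential $V\in C^s(\mathcal M\times\mathcal M)$ with $s>d/2$. Under H1, if $h\to0$ and $\hat{\mathbf n}h^d/\log\hat{\mathbf n}\to\infty$, then*
$$\sup_{x\in\mathcal M}|\hat f_{\mathbf n}(x)-f(x)|=O_p\Big(h^s+\sqrt{\frac{\log\hat{\mathbf n}}{\hat{\mathbf n}h^d}}+\hat{\mathbf n}^{-\frac{N-2}{2N}}\Big).$$

## 4. Proofs

We first recall the construction of Osterwalder and Schrader. Fix a mirror, its reflection $\sigma$, and one of its closed half-spaces. On complex $L^2$ functions of that half-space,
$$\langle F,G\rangle=\mathbb E(\overline{\sigma F}\,G)$$
is a nonnegative Hermitian form, and its seminorm satisfies $\|F\|\le\|F\|_2$. Taking the quotient and completing gives a Hilbert space in which local functions are dense.

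Translations parallel to the mirror act as unitary operators. They commute with the translation $A$ by the inward normal vector, which is of the form $\pm e_j$ or $\pm e_j\pm e_l$. The operator $A$ is symmetric. Iterating the Cauchy–Schwarz inequality gives
$$\|AF\|\le\|F\|^{1-2^{-k}}\|A^{2^k}F\|^{2^{-k}}\le\|F\|^{1-2^{-k}}\|F\|_2^{2^{-k}}.$$
Letting $k\to\infty$ shows that $A$ is a self-adjoint contraction.

For the half-space $\{i_1\ge0\}$, let $T$ and $U_l$ ($l\ge2$) be the operators induced by $\tau_{2e_1}$ and $\tau_{2e_l}$. Then $0\le T\le1$. We denote the joint spectral variables by $\lambda$ and $e^{\mathrm ip_l}$. The other coordinate directions are treated in the same way.

**Lemma 4.1.** *On the joint spectrum, for every $l\ge2$,*
$$\lambda\,|1-e^{\mathrm ip_l}|^2\le(1-\lambda)^2.\tag{4.1}$$
*In particular, $|1-e^{\mathrm ip_l}|\le3(1-\lambda)$.*

**Proof.** Let $Z$ be the operator induced by $\tau_{e_1+e_l}$. It is a normal contraction, and $Z^*$ is induced by $\tau_{e_1-e_l}$. Let $F$ be a real function of the sites of $\Lambda_R\cap\{i_1\ge0\}$, and let $m_F$ be the spectral measure of $Z$ at $F$. For a polynomial $Q(z)=\sum_aQ_az^a$,
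$$\int|z|^{4R}|Q(z)|^2dm_F=\sum_{a,b}Q_a\overline{Q_b}\ \mathbb E\big(\sigma_1F\cdot\tau_{a(e_1+e_l)+b(e_1-e_l)}\,\tau_{4Re_1}F\big).$$

The mirror $\{i_1+i_l=2R\}$ separates $\sigma_1F$ from $\tau_{4Re_1}F$. In the Hilbert space of this mirror, $\tau_{e_1+e_l}$ is a self-adjoint contraction and $\tau_{e_1-e_l}$ is unitary. Reading the right-hand side in that space gives
$$\int|z|^{4R}|Q(z)|^2dm_F\le\|F\|_2^2\,\sup_{[-1,1]}|Q|\ \sup_{|z|=1}|Q|.$$
This extends to functions $Q$ holomorphic near the closed disc. Apply it to $Q^k$, take $k$-th roots, and let $k\to\infty$. Every $z\ne0$ in the support of $m_F$ then satisfies
$$|Q(z)|^2\le\sup_{[-1,1]}|Q|\ \sup_{|z'|=1}|Q(z')|.$$

Take $Q=\zeta^{\pm\mathrm i}$, where $\zeta(z)=(1-bz)/(1+bz)$ and $0<b<1$. The two suprema are $1$ and at most $e^{\pi/2}$, so $|\arg\zeta(z)|\le\pi/4$. Letting $b\to1$ yields $2|\mathrm{Im}\,z|\le1-|z|^2$.

Since local functions are dense, this inequality holds on the spectrum of $Z$. It is (4.1), because $Z^*Z=T$ and $(Z-Z^*)^*(Z-Z^*)=T(1-U_l)^*(1-U_l)$. For the last assertion, use (4.1) if $\lambda\ge1/9$, and $|1-e^{\mathrm ip_l}|\le2$ otherwise. ∎

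For $F\in L^2_0(\Lambda_D)$ and $\mathbf u\in\mathbb Z^N$, put $\Gamma_F(\mathbf u)=\mathbb E(F\,\tau_{2\mathbf u}F)$. Let $\nabla^\alpha$ denote iterated forward differences.

**Lemma 4.2.** *If $\rho=|\mathbf u|_\infty\ge4(D+|\alpha|)$, then*
$$|\nabla^\alpha\Gamma_F(\mathbf u)|\le C_\alpha\,\rho^{-|\alpha|}\,[F]^2_{D+\lfloor\rho/4\rfloor},$$
*where $C_\alpha$ depends only on $\alpha$.*

**Proof.** After relabelling, suppose first that $\mathbf u=(\rho,\mathbf v)$. Put $F'=\tau_{De_1}\sigma_1F$ and $F''=\tau_{De_1}F$. Then
$$\nabla^\alpha\Gamma_F(\mathbf u)=\Big\langle F',\ T^{\rho-D}U^{\mathbf v}(T-1)^{\alpha_1}\prod_{l\ge2}(U_l-1)^{\alpha_l}F''\Big\rangle.$$
With $k=\lfloor\rho/4\rfloor$, both $\|T^{k/2}F'\|$ and $\|T^{k/2}F''\|$ are at most $[F]_{D+k}$. By Lemma 4.1, the remaining operator has norm at most
$$3^{|\alpha|}\sup_{0\le\lambda\le1}\lambda^{\rho/2}(1-\lambda)^{|\alpha|}\le C_\alpha\rho^{-|\alpha|}.$$

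If $u_1=-\rho$, replace $F$ by $\sigma_1F$. The power of $T$ drops by at most $|\alpha|$. The same bound holds, since $\rho-D-|\alpha|-k\ge\rho/2$. ∎

**Proof of Theorem 3.1:** In this proof, $C$ depends only on $N$. Fix $D$ and set
$$a(k)=\sup\big\{[F]^2_{D+k}:\ F\in L_0^2(\Lambda_D),\ [F]_D\le1\big\}.$$
Since $0\le T\le1$, we have $a(k)\le1$. We will prove that, for $0\le\eta\le N-\frac52$,
$$a(k)\le C\Big(\frac D{D+k}\Big)^{\eta}\ \ \forall k\quad\Longrightarrow\quad a(k)\le C'\Big(\frac D{D+k}\Big)^{\eta+1/2}\ \ \forall k.\tag{4.2}$$
Starting from $\eta=0$, $2N-4$ applications of (4.2) give (3.1). So assume the left-hand side of (4.2).

*Step 1: reduction.* It suffices to treat the direction $e_1$. By splitting $F$ into $(F\pm\sigma_1F)/2$, we may assume that $\sigma_1F=\varepsilon F$ with $\varepsilon=\pm1$, and that $[F]_D\le1$.

Let $\mu$ be the joint spectral measure of $(T,U_2,\dots,U_N)$ at $\tau_{De_1}F$. Its mass is at most $1$, and we must bound $\int\lambda^kd\mu$. The function $S=\varepsilon\Gamma_F$ is even in its first coordinate, and
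$$S(t,\mathbf v)=\int\lambda^{t-D}e^{\mathrm ip\cdot\mathbf v}d\mu\qquad(t\ge D,\ \mathbf v\in\mathbb Z^{N-1}).\tag{4.3}$$

By Lemma 4.1, $\lambda=1$ forces $p=0$. The mass of the point $(1,0)$ is the limit of the averages of $S$ over large cubes. This limit is zero by the mean ergodic theorem, so $\mu(\lambda=1)=0$.

*Step 2: the flux through a hyperplane.* Define
$$J(\mathbf v)=S(2D,\mathbf v)-S(2D+1,\mathbf v)=\int(1-\lambda)\lambda^De^{\mathrm ip\cdot\mathbf v}d\mu.$$
We always have $|J(\mathbf v)|\le1/D$. Since $S$ is even in $t$,
$$2J(\mathbf v)=-\sum_{t=-2D}^{2D}\big(S(t+1,\mathbf v)-2S(t,\mathbf v)+S(t-1,\mathbf v)\big).\tag{4.4}$$

For $\rho=|\mathbf v|_\infty\ge12D$, Lemma 4.2 applies to each second difference in (4.4) and gives
$$|J(\mathbf v)|\le CD\rho^{-2}a(\lfloor\rho/4\rfloor)\le CD\rho^{-2}(D/\rho)^\eta.$$
There are $O(\rho^{N-2})$ vectors $\mathbf v$ with $|\mathbf v|_\infty=\rho$. Hence, for $r\ge2D$,
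$$\sum_{|\mathbf v|_\infty\le r}|J(\mathbf v)|\le CD^{N-2}\Big(1+\frac1D\sum_{D\le\rho\le r}(\rho/D)^{N-4-\eta}\Big)\le CD^{N-2}(r/D)^{N-5/2-\eta}.\tag{4.5}$$
The last inequality uses $(\rho/D)^{N-4-\eta}\le(r/D)^{N-5/2-\eta}(\rho/D)^{-3/2}$.

*Step 3: spectral shells.* For $r\ge2D$, let
$$\Sigma_r=\Big\{\frac1{2r}<1-\lambda\le\frac1r\Big\},\qquad m=\lceil r/3\rceil,\qquad \Phi(p)=\prod_{l\ge2}\Big|\frac1m\sum_{k=0}^{m-1}e^{\mathrm ikp_l}\Big|^2.$$
On $\Sigma_r$ we have $\lambda^D\ge\frac12$. Lemma 4.1 also gives $|1-e^{\mathrm ikp_l}|\le3k/r$ there, so $\Phi\ge4^{1-N}$. Expanding $\Phi$, we obtain
$$\frac{4^{1-N}}{4r}\,\mu(\Sigma_r)\le\int(1-\lambda)\lambda^D\Phi\,d\mu\le m^{1-N}\sum_{|\mathbf v|_\infty<m}|J(\mathbf v)|.$$
By (4.5), it follows that $\mu(\Sigma_r)\le C(D/r)^{\eta+1/2}$.

Summing over the shells $r=2^nD$, $n\ge1$, gives
$$\int\lambda^kd\mu\le e^{-k/(2D)}+C\sum_{n\ge1}2^{-n(\eta+1/2)}e^{-k/(2^{n+1}D)}\le C\Big(\frac D{D+k}\Big)^{\eta+1/2}.$$
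This proves (4.2), and hence (3.1).

*Step 4: covariances.* Suppose that $i_j=|\mathbf i|_\infty\ge2D$, and put $r=\lfloor i_j/2\rfloor$. The Cauchy–Schwarz inequality for the mirror at height $r$ in direction $j$ gives
$$|\mathrm{Cov}(F,\tau_{\mathbf i}G)|\le[F]_r\,[G]_{|\mathbf i|_\infty-r}.\tag{4.6}$$
The case $i_j=-|\mathbf i|_\infty$ is symmetric. In the same way, $|\mathrm{Cov}(F,W)|\le[F]_r\|W\|_2$. Now (3.2) and (3.3) follow from (3.1). ∎

**Proof of Theorem 3.2:** Here constants may depend on $F$. We first treat $F\in L_0^2(\Lambda_D)$ such that $\sigma_lF=\varepsilon_lF$ for every $l$, with $\varepsilon_l=\pm1$. Then $\Gamma_F$ is even in each coordinate.

*Step 1: scaling limits.* By (3.1) and Lemma 4.2,
$$|\nabla^\alpha\Gamma_F(\mathbf u)|\le C_\alpha(1+|\mathbf u|)^{2-N-|\alpha|}.\tag{4.7}$$
By the Arzelà–Ascoli theorem, every sequence $R\to\infty$ has a subsequence along which, for all $\alpha$,
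$$R^{N-2+|\alpha|}\,\nabla^\alpha\Gamma_F(\lfloor R\xi\rfloor)\longrightarrow\partial^\alpha\Gamma(\xi)$$
locally uniformly on $\mathbb R^N\setminus\{0\}$. The limit $\Gamma$ is even in each coordinate and satisfies $|\partial^\alpha\Gamma|\le C_\alpha|\xi|^{2-N-|\alpha|}$. By dominated convergence, it is positive definite as a distribution.

A dyadic partition of unity writes the Fourier transform $\hat\Gamma$ as $\sum_{k\in\mathbb Z}4^k\phi_k(2^kp)$, with $(\phi_k)$ bounded in the Schwartz space. Thus $\hat\Gamma$ is a nonnegative locally integrable function, smooth away from $0$, with
$$|\partial^\alpha\hat\Gamma(p)|\le C_\alpha|p|^{-2-|\alpha|}.\tag{4.8}$$

*Step 2: a representation of $\hat\Gamma$.* For $t\ge D$, let
$$J_t(\mathbf v)=\varepsilon_1\big(\Gamma_F(t,\mathbf v)-\Gamma_F(t+1,\mathbf v)\big).$$
Then $|J_t(\mathbf v)|\le Ct(t+|\mathbf v|)^{-N}$. For $|\mathbf v|_\infty\le t$ this is (4.7). For $|\mathbf v|_\infty>t$, write $2J_t$ as a sum of $2t+1$ second differences, as in (4.4), and apply (4.7) to each.

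The Fourier series $\hat J_t$ is therefore continuous. Since $J_t$ is even,
$$|\hat J_t(p)-\hat J_t(0)|\le C\sum_{\mathbf v}t(t+|\mathbf v|)^{-N}\min(1,|p|^2|\mathbf v|^2)\le Ct|p|.\tag{4.9}$$

By (4.3), the measure $(1-\lambda)\mu$ disintegrates as $\varrho_p(d\lambda)\,dp/(2\pi)^{N-1}$, where
$$\int\lambda^{t-D}\varrho_p(d\lambda)=\hat J_t(p).$$
These moments are continuous in $p$, so $\varrho_p$ has a weakly continuous version. By continuity, (4.1) holds on the support of $\varrho_p$ for every $p$. Put
$$\kappa_1=\varrho_0(\{1\})=\lim_{t\to\infty}\hat J_t(0).$$
This number does not depend on the subsequence.

For $t>0$ and $q\in\mathbb R^{N-1}$, dominated convergence gives
$$\hat J_{\lfloor tR\rfloor}(q/R)\longrightarrow j(t,q):=-\varepsilon_1\int\partial_1\Gamma(t,\xi')\,e^{-\mathrm iq\cdot\xi'}d\xi'.$$
Make the change of variable $E=-R\log\lambda$ in $\varrho_{q/R}$. The continuity theorem for Laplace transforms shows that
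$$j(t,q)=\int e^{-tE}\pi_q(dE)$$
for a positive measure $\pi_q$. In the limit, (4.1) shows that $\pi_q$ is carried by $\{E\ge|q|_\infty\}$. By (4.9), $|j(t,q)-\kappa_1|\le Ct|q|$. Hence $\pi_q$ has mass $\kappa_1$, and $\int E\,d\pi_q\le C|q|$.

The function $\partial_1\Gamma$ is locally integrable and odd in its first variable. Taking its Fourier transform gives, for $q\ne0$,
$$\hat\Gamma(p_1,q)=2\varepsilon_1\int\frac{\pi_q(dE)}{E^2+p_1^2}.\tag{4.10}$$
Letting $q\to0$ yields $\hat\Gamma(p_1e_1)=2\varepsilon_1\kappa_1/p_1^2$. The same statements hold in each direction $l$, with a constant $\kappa_l$.

*Step 3: identification of the limit.* Take $p_1=0$ in (4.10), with $q$ on the $l$-th axis. Then
$$\kappa_l\,q_l^{-2}=\int E^{-2}d\pi_q\le\kappa_1\,q_l^{-2}.\tag{4.11}$$
Exchanging the directions shows that all the $\kappa_l$ have a common value $\kappa_*$. If $\kappa_*=0$, then $\Gamma=0$.

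Suppose that $\kappa_*>0$. Since $\hat\Gamma\ge0$, every $\varepsilon_l$ equals $1$. Equality holds in (4.11), so $\pi_q=\kappa_*\delta_{|q_l|}$ for such $q$. Therefore
$$\hat\Gamma(p)=2\kappa_*/|p|^2\tag{4.12}$$
whenever $p$ has at most two nonzero coordinates.

Now fix any $q\ne0$ and let $p_1\to\infty$. Expand $\hat\Gamma(p_1,\cdot)$ at $0$. The linear and mixed quadratic terms vanish by evenness. The remaining quadratic terms are known from (4.12), and (4.8) controls the remainder. This gives
$$\hat\Gamma(p_1,q)=2\kappa_*\big(p_1^{-2}-|q|^2p_1^{-4}\big)+O(p_1^{-5}).$$
Comparing with (4.10) and using monotone convergence,
$$\int E^2d\pi_q=\lim_{p_1\to\infty}\int\frac{E^2p_1^2}{E^2+p_1^2}\,d\pi_q=\kappa_*|q|^2.$$

Suppose that (4.12) holds for vectors with at most $m$ nonzero coordinates, and let $q$ have $m$ of them. Taking $p_1=0$ in (4.10) gives $\int E^{-2}d\pi_q=\kappa_*|q|^{-2}$. Thus
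$$\int E^2d\pi_q\int E^{-2}d\pi_q=\kappa_*^2.$$
This is the equality case of the Cauchy–Schwarz inequality, so $\pi_q=\kappa_*\delta_{|q|}$. By (4.10) and its analogues in the other directions, (4.12) holds with $m+1$ nonzero coordinates. By induction, it holds for all $p\ne0$.

Hence $\Gamma$ is a multiple of $|\xi|^{2-N}$ that does not depend on the subsequence. It follows that $|\mathbf u|^{N-2}\Gamma_F(\mathbf u)$ has a nonnegative limit. This limit is zero unless every $\varepsilon_l$ equals $1$.

*Step 4: general observables.* Centre $F$ and $G$, and decompose them with the projections $\prod_l(1+\varepsilon_l\sigma_l)/2$. A component $A$ with some $\varepsilon_l=-1$ satisfies
$$[A]_r^2=\max_l|\Gamma_A(re_l)|=o(r^{2-N}).$$
By (4.6) and (3.1), every covariance involving $A$ is $o(|\mathbf i|^{2-N})$. For components that are even under every $\sigma_l$, the expression $\mathrm{Cov}(F,\tau_{\mathbf i}G)$ is symmetric in $F$ and $G$. Polarization completes the proof. ∎

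**Proof of Proposition 3.1:** The bias bound follows from (2.1), Taylor's formula and H1.

Put $Z_h=K_{h,x}(X_{\mathbf 0})-\mathbb EK_{h,x}(X_{\mathbf 0})$, which belongs to $L_0^2(\Lambda_D)$. Since $\theta_x(y)\to1$ as $y\to x$, (2.1) gives
$$h^d\,\mathbb EZ_h^2\to f(x)\int K^2(|w|)dw,$$
and $h^d\,\mathbb EZ_h^2\le C$ uniformly in $x$.

Let $K_1=\int|K(|w|)|dw$, which equals $\int|K_{h,x}|d\nu_g$. By H2(2) and H5,
$$[Z_h]_D^2=\max_{j,\pm}\mathrm{Cov}\big(K_{h,x}(\iota_jX_{\mathbf 0}),K_{h,x}(X_{\pm2De_j})\big)\le MK_1^2.\tag{4.13}$$
Unlike $\mathbb EZ_h^2$, this quantity stays bounded as $h\to0$. Using (3.2) for $|\mathbf i|_\infty\ge2D$ and H5 for the other lags, we obtain
$$|\mathrm{Cov}(Z_h,\tau_{\mathbf i}Z_h)|\le C|\mathbf i|^{2-N}\qquad(\mathbf i\ne\mathbf 0).\tag{4.14}$$
Summing over pairs of sites proves (3.4).

Now assume that the densities $f_{\pm2De_j}$ are continuous. As $h,h'\to0$, the covariance of $K_{h,x}(\iota_jX_{\mathbf 0})$ and $K_{h',x}(X_{\pm2De_j})$ converges to
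$$f_{\pm2De_j}(\iota_j^{-1}x,x)-f(\iota_j^{-1}x)f(x).$$
Hence $[Z_h-Z_{h'}]_D\to0$. By (3.2) and (4.13), the quantity $|\mathbf i|^{N-2}\mathrm{Cov}(Z_h,\tau_{\mathbf i}Z_h)$ converges as $h\to0$, uniformly over $|\mathbf i|_\infty\ge2D$.

For fixed $h$ and $\mathbf e\in\{0,1\}^N$, Theorem 3.2 shows that the same quantity tends to $\kappa(Z_h,\tau_{\mathbf e}Z_h)$ as $|\mathbf i|\to\infty$ with $\mathbf i\equiv\mathbf e\pmod2$. It therefore has a joint limit $\kappa_{\mathbf e}(x)$ as $h\to0$ and $|\mathbf i|\to\infty$ in that class. Set
$$\kappa(x)=2^{-N}\sum_{\mathbf e}\kappa_{\mathbf e}(x).$$
With $\bar Z_h=2^{-N}\sum_{\mathbf e}\tau_{\mathbf e}Z_h$, we have $\kappa(x)=\lim_{h\to0}\kappa(\bar Z_h,\bar Z_h)\ge0$.

By (4.14), any fixed finite set of nonzero lags contributes $O(1/\hat{\mathbf n})=o(\mathcal E_{\mathbf n})$ to the variance. By Riemann summation, each parity class of lags carries a fraction $2^{-N}+o(1)$ of $\mathcal E_{\mathbf n}$. This proves (3.5). ∎

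**Proof of Theorem 3.3:** The upper bounds follow from (3.4). We prove a lower bound for each of the two terms.

*First term.* Independent fields with $\|f\|_{C^s}\le B$ belong to $\mathcal P$, and the classical argument applies to them. Choose of order $h^{-d}$ disjoint balls of radius $h$, one of them centred at $x$. On each ball, either leave the uniform density unchanged or add a smooth bump of integral zero and height $ch^s$. For small $c$, all these densities satisfy H4.

Changing one bump costs a Kullback–Leibler divergence $O(\hat{\mathbf n}h^{2s+d})$, which is bounded for $h=\hat{\mathbf n}^{-1/(2s+d)}$. The two-point method and Assouad's lemma (Tsybakov (2009), Theorems 2.2 and 2.12) give a lower bound of order $h^{2s}$ for the pointwise and the integrated risk, respectively.

*Second term.* Let $\varphi$ be the centred Gaussian free field on $\mathbb Z^N$, with energy $\frac12\sum_{\text{edges}}(\nabla\varphi)^2$. It is ergodic under even translations because its covariance tends to zero. Choose a smooth function $\psi$ on $\mathcal M$ with $\int\psi\,d\nu_g=0$, $\psi(x)\ne0$, and small $C^s$ norm.

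Fix $m\in[0,1]$. Given $\varphi$, let the $X_{\mathbf i}$ be independent with densities
$$y\longmapsto\nu_g(\mathcal M)^{-1}+\psi(y)\tanh(\varphi_{\mathbf i}+m).$$
By comments 2 and 3 of Section 2.3, this field satisfies H2. Its marginal density is
$$f^{(m)}=\nu_g(\mathcal M)^{-1}+b(m)\psi,\qquad b(m)=\mathbb E\tanh(\varphi_{\mathbf 0}+m),$$
and $|f_{\mathbf i}-f^{(m)}\otimes f^{(m)}|\le\|\psi\|_\infty^2$. So the field belongs to $\mathcal P$. Moreover, $b(m)-b(0)\ge cm$.

Let $L=\lceil\hat{\mathbf n}^{1/N}\rceil$ and $u(\mathbf i)=\big(1-\mathrm{dist}(\mathbf i,\mathcal I_{\mathbf n})/L\big)_+$. The fields $\varphi+m$ and $\varphi+mu$ agree on $\mathcal I_{\mathbf n}$. By the Cameron–Martin formula and the data processing inequality, the divergence between the laws of the observations under $m$ and under $0$ is at most
$$\frac{m^2}2\sum_{\text{edges}}(\nabla u)^2\le Cm^2L^{N-2}.$$
Take $m=L^{-(N-2)/2}$, so that this divergence is bounded. The two marginal densities differ by at least $cm$, both at $x$ and in $L^2(\nu_g)$. The two-point method bounds both risks below by $cm^2\asymp\hat{\mathbf n}^{-(N-2)/N}$.

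Finally, $2s/(2s+d)\le(N-2)/N$ is equivalent to $d(N-2)\ge4s$. ∎

**Proof of Corollary 3.1:** Let $q_{\mathbf i}$ be the conditional density of $X_{\mathbf i}$ given all other sites. It is proportional to $\exp\big(-\sum_{|\mathbf e|=1}V(\cdot,X_{\mathbf i+\mathbf e})\big)$. Thus it is a local function, $\|q_{\mathbf i}\|_{C^s}\le C_V$, and $\mathbb Eq_{\mathbf i}=f$. Write $\hat f_{\mathbf n}(x)-f(x)$ as the average over $\mathcal I_{\mathbf n}$ of
$$\Big(K_{h,x}(X_{\mathbf i})-\int K_{h,x}q_{\mathbf i}\,d\nu_g\Big)+\Big(\int K_{h,x}q_{\mathbf i}\,d\nu_g-q_{\mathbf i}(x)\Big)+\big(q_{\mathbf i}(x)-f(x)\big).$$

The second term is $O(h^s)$ uniformly, by (2.1).

For the first term, split the sites according to the parity of $i_1+\dots+i_N$. Given the sites of one class, the terms of the other class are independent and centred. They are bounded by $Ch^{-d}$ and have variance at most $Ch^{-d}$. They are also $Ch^{-d-1}$-Lipschitz in $x$. Bernstein's inequality on a net of polynomial size bounds the supremum of their average by $O_p\big((\log\hat{\mathbf n}/(\hat{\mathbf n}h^d))^{1/2}\big)$.

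For the third term, expand $q_{\mathbf 0}-f$ in an orthonormal basis of the Sobolev space $H^s(\mathcal M)$. Each coefficient belongs to $L_0^2(\Lambda_1)$. Apply (3.2) to each coefficient, using the Cauchy–Schwarz inequality for $|\mathbf i|_\infty\le1$, and sum over the basis. This gives
$$\mathbb E\Big\|\frac1{\hat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}q_{\mathbf i}-f\Big\|_{H^s}^2\le C\,\hat{\mathbf n}^{-(N-2)/N}\,\mathbb E\|q_{\mathbf 0}-f\|^2_{H^s}.$$
Since $s>d/2$, the space $H^s(\mathcal M)$ embeds in $C(\mathcal M)$, and the result follows. ∎
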